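# Least-Squares Self-Tuning in Gaussian Noise Converges under Every Feedback Law, for Almost Every Plant, Exactly When the Total Forgetting Is Finite

Claude

*Autonomous unpublished manuscript*

*Abstract*—Recursive least squares is studied in closed loop, with Gaussian white noise and no test signal. The gain γ(t) is nonincreasing, is p-summable for some p, and corresponds to forgetting factors λ(t) ≤ 1. If Σ(1−λ(t)) is finite, or equivalently Σ(γ(t)−1/t) is finite, the estimates converge with probability one for almost every single-output plant, of any order, under any feedback law. This condition cannot be weakened. If the sum diverges, however slowly, then for every first-order plant the estimates almost surely leave, infinitely often, every compact set on which the law is smooth, stabilizing and nondegenerate. The linear-quadratic and Clarke–Gawthrop laws are nondegenerate wherever their feedback gain is nonzero; the minimum variance law is not covered. For one explicit law, which keeps the loop stable for an open set of plants, the estimates are then almost surely unbounded.

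## I. INTRODUCTION

Recursive estimators are often run with gains that decrease more slowly than 1/t, so that old data are discounted. In Ljung's differential equation method [1], this choice only changes a time scale. His Example 5 applies the method to least-squares self-tuning regulators in white noise. It concludes that, once a boundedness condition has been secured, the estimates approach the stationary set of the differential equation. The feedback law is arbitrary, and the admissible gains include $t^{-\alpha}$ for every $0<\alpha\le1$.

This paper determines how far such a conclusion can be carried when there is no test signal. For Gaussian noise and decreasing, p-summable gains that discount old data, the answer is exact. Convergence under all feedback laws, for almost all plants, holds if and only if $\sum(\gamma(t)-1/t)<\infty$. The main work is the proof of necessity, which is given for first-order plants and a general class of smooth, nondegenerate laws.

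Section II defines the algorithm and Section III explains the mechanism. The assumptions and theorems follow in Sections IV and V. Section VI relates them to the boundedness condition of [1], and Section VII contains examples. The proofs are in the Appendices.

## II. THE ALGORITHM

The plant is

$$y(t+1)=\theta_0^T\varphi(t)+e(t+1), \tag{1}$$

where $y$ is scalar and $\varphi(t)\in\mathbb R^n$ contains lagged outputs and inputs. The estimator is that of [1, eq. (49)]:

$$\begin{aligned}\theta(t+1)&=\theta(t)+\gamma(t+1)R^{-1}(t+1)\varphi(t)\,[y(t+1)-\theta(t)^T\varphi(t)],\\ R(t+1)&=R(t)+\gamma(t+1)[\varphi(t)\varphi(t)^T-R(t)].\end{aligned} \tag{2}$$

With $S=R/\gamma$, this is least squares with forgetting factor $\lambda(t)$:

$$S(t+1)=\lambda(t)S(t)+\varphi(t)\varphi(t)^T,\qquad \frac1{\gamma(t+1)}=\frac{\lambda(t)}{\gamma(t)}+1. \tag{3}$$

We write $\mu(t)=1-\lambda(t)$ and call $\sum\mu(t)$ the *total forgetting*.

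The *first-order regulator* is the case $\theta=(a,b)^T$, $\varphi=(y,u)^T$, with

$$y(t+1)=a_0y(t)+b_0u(t)+e(t+1),\qquad u(t)=K(\theta(t))\,y(t). \tag{4}$$

Put $\psi=(1,K(\theta))^T$ and $r(\theta)=a-a_0+(b-b_0)K(\theta)$. At a frozen, stabilizing $\theta$, the product of regressor and prediction error has mean $-r(\theta)\psi\,Ey^2$. The stationary set of [1] is therefore

$$D_c=\{\theta:\ r(\theta)=0,\ |a_0+b_0K(\theta)|<1\}. \tag{5}$$

## III. HEURISTIC ANALYSIS

This section is motivation only and is not used in the proofs.

Let $m$ be the weighted mean of the past feedback gains, let $k=K-m$, and let $J=1/(S^{-1})_{22}$ be the information about $b$. With $g=K_b-KK_a$, where subscripts denote derivatives, we have roughly

$$J(t+1)\approx\lambda J+y^2k^2,\qquad k(t+1)\approx k\,(1+g\,y\,e(t+1)/J).$$

Forgetting drains $J$, and fluctuations of the regulator replenish it. One might expect a balance with $k\sim J^{-1/2}$ and $J\sim k^2/\gamma$. That would give $J\sim\gamma^{-1/2}$ and consistent estimates.

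The balance is unstable, because the noise acts on $k$ multiplicatively. A product of small random factors with mean one tends to zero, so the regulator freezes and $J$ decays like $\prod\lambda(t)$. With finite total forgetting, the decay stops. Otherwise $J$ sinks until the factors are typically larger than one in modulus. Then $k$ grows rapidly and the estimate jumps, however small $\gamma(t)$ has become.

## IV. ASSUMPTIONS ON THE ALGORITHM

**G.1:** The $e(t)$ are independent, identically distributed Gaussian variables with mean zero and positive variance. By scaling, we take the variance to be one.

**G.2:** The initial values are deterministic and $R(0)>0$. The vector $\varphi(t)$ is a Borel function of $y(1),\dots,y(t)$ that does not depend on $\theta_0$. In (4), $K$ is a Borel function.

**G.3:** $\gamma$ is positive and nonincreasing, $\gamma(0)\le 1$, $\gamma(1)<1$, and $\sum\gamma(t)^p<\infty$ for some $p$.

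**G.4:** $1/\gamma(t+1)-1/\gamma(t)\le1$, that is, $\lambda(t)\le1$.

Conditions G.3 and G.4 imply the gain conditions A.6–A.9 of [1]. They also give

$$0\le\mu(t)\le\gamma(t),\qquad (t+1/\gamma(0))^{-1}\le\gamma(t)\le Ct^{-1/p}. \tag{6}$$

Moreover,

$$\sum\mu(t)<\infty\iff\sum(\gamma(t)-1/t)<\infty. \tag{7}$$

Indeed, each side implies $\gamma(t)\le C/t$, the left by (3) and the right by monotonicity. The logarithm of

$$\prod_{s<t}\lambda(s)^{-1}=\frac{\gamma(t)}{\gamma(0)}\prod_{s=1}^t(1-\gamma(s))^{-1}$$

is then $\sum_{s=1}^t(\gamma(s)-1/s)+O(1)$.

For (4), call a point $\theta$ *regular* if $K$ is of class $C^3$ near it and the following hold at $\theta$.

**R.1:** $|a_0+b_0K|<1$.

**R.2:** $K_b-KK_a\ne0$.

**R.3:** The level curve of $K$ has nonzero curvature.

Condition R.2 says that the regulator responds to a change of $\theta$ in the direction $(-K,1)^T$, which constant feedback cannot identify. The regular points form an open set.

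## V. MAIN THEOREMS

**Theorem 1:** Assume G.1–G.4 and $\sum\mu(t)<\infty$. For Lebesgue almost every $\theta_0\in\mathbb R^n$, with probability one (w.p.1), $\theta(t)$ has a finite limit $\theta_\infty$ and

$$\sum_t[(\theta_\infty-\theta_0)^T\varphi(t)]^2<\infty .$$

For (4), $\theta_\infty\in D_c$ whenever $K$ is continuous at $\theta_\infty$ and R.1 holds there.

For $\lambda\equiv1$ this result is known, by the Bayesian method of Sternby [2], Rootzén and Sternby [3] and Kumar [4]. Appendix I adds a domination argument to that method. The exceptional set can be nonempty [5]. Guo [6] obtains convergence for every parameter by giving *new* data slowly decreasing weights, which is the opposite of forgetting.

The next theorem is the main result.

**Theorem 2:** Consider the first-order regulator (2), (4), with any $\theta_0$ and any initial values. Assume G.1–G.4 and $\sum\mu(t)=\infty$. For every compact set $D$ of regular points,

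$$\theta(t)\notin D\quad\text{infinitely often (i.o.) w.p.1.}$$

In particular, convergence to a regular point, or to a compact set of regular points, has probability zero.

Now consider the law

$$K(\theta)=\tfrac12\tanh\big(b+\sqrt{1+a^2}\big),\qquad\text{for plants with } |a_0|+|b_0|/2<1. \tag{8}$$

Here $|K|<1/2$ and $|K_a|<K_b$, and the level curves are branches of hyperbolas. Every point of the plane is thus regular, and the two theorems give the following.

**Corollary:** Under G.1–G.4, these statements about a gain sequence are equivalent.

a) $\sum(\gamma(t)-1/t)<\infty$.

b) For every order and every feedback law, $\theta(t)$ converges w.p.1 for almost every plant.

c) Under the law (8), $\theta(t)$ is bounded with positive probability for at least one of the plants in (8).

Bursts caused by poor excitation are well known for algorithms whose gain does not vanish [7], [8]. The freezing of a certainty-equivalence rule under ordinary least squares goes back to Lai and Robbins [9], and Keskin and Zeevi [10] use limited memory as a remedy in a related model. We know of no earlier almost sure nonconvergence theorem for such loops with arbitrarily weak forgetting, or of an exact condition on the gain.

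## VI. THE BOUNDEDNESS CONDITION

Theorem 1 of [1] is not contradicted. Its condition (20) requires the pair $(\theta,R)$ to return to a compact set on which $R>0$. For (4), the frozen regressor covariance has rank one, so every stationary point has singular $R$.

Example 5 of [1] suggests verifying that condition through a stability property of the loop. The Corollary shows that stability does not suffice without a test signal. Under (8),

$$|y(t+1)|\le(|a_0|+|b_0|/2)\,|y(t)|+|e(t+1)|$$

whatever the estimates do. All moments of $y$ and $u$ are therefore bounded. Nevertheless $\limsup|\theta(t)|=\infty$ w.p.1 whenever the total forgetting is infinite.

## VII. EXAMPLES

### Example 1—Gain Sequences

Theorem 1 covers ordinary least squares. Its proof uses only $0<\lambda\le 1$ and $\sum\mu<\infty$, so it also covers the common choice in which $1-\lambda(t)$ decays geometrically [11].

Theorem 2 covers gains that for large $t$ equal $t^{-\alpha}$ with $0<\alpha<1$, or $c/t$ with $c>1$, or even

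$$\gamma(t)=\frac1t+\frac1{t\log t}.$$

All of these gains lead to the same differential equation as $1/t$.

### Example 2—Linear-Quadratic and Clarke–Gawthrop Regulators

Fix a control weight $\varpi>0$ and let $q=a+bK$. The Clarke–Gawthrop law [12] minimizes $q^2+\varpi K^2$. The linear-quadratic law minimizes $(1+\varpi K^2)/(1-q^2)$ over $|q|<1$. Put $K=0$ when $b=0$.

For $ab\ne0$, both laws are analytic and have $Kq\neq0$. Their stationarity conditions are, respectively,

$$b=-\frac{\varpi K}{q},\qquad b=-\frac{\varpi K}{1+\varpi K^2}\Big(\frac1q-q\Big).$$

Since $a=q-bK$, the pair $(K,q)$ is a local coordinate system. For fixed $K$, the pair $(q,b)$ is a linear coordinate system, and the level curve is a graph over $q$ with nonzero second derivative. This gives R.3. The direction $(-K,1)^T$ keeps $q$ fixed, so it is not tangent to the graph. This gives R.2.

If $a_0\ne0$, every point of $D_c$ with $b\ne0$ is therefore regular. Under G.1–G.4 with infinite total forgetting, the estimates converge to none of these points, w.p.1. This includes the true parameter, when $b_0\neq 0$ and its regulator is stabilizing. If $|a_0|\ge1$, the whole of $D_c$ is regular.

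### Example 3—Degenerate Laws

Growth of $S^{-1}$ does not by itself prevent convergence. Take $K(\theta)=b$, $b(0)=0$, diagonal $R(0)$ and $|a_0|<1$. Then $u\equiv0$ and $b(t)\equiv0$, while $a(t)$ is the consistent estimate of a stable autoregression. Yet $(S^{-1})_{22}\to\infty$ when $\sum\mu=\infty$. Conditions R.1 and R.2 hold at the limit, so R.3 cannot simply be omitted.

The minimum variance law $K=-a/b$ violates R.2 and R.3. Theorem 2 makes no claim about it.

## VIII. CONCLUSIONS

For Gaussian noise and the gains considered here, finite total forgetting is exactly what a convergence theorem for arbitrary feedback and almost every plant requires. The obstruction appears already for first-order plants, and it affects standard regulators. It is invisible in the associated differential equation. We have not determined the threshold for individual laws of higher order or for the minimum variance law.

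## APPENDICES

The letters $c$ and $C$ denote positive deterministic constants that may change from line to line. The notation $\tilde O(\cdot)$ allows an additional fixed power of $\log t$, and $\asymp$ means equality up to constant factors. The past up to time $t$ is $\mathcal F_t$. We usually omit the argument $t$, and a prime denotes the value at $t+1$. By (6), powers of $\log t$ and the factor $\exp((\log t)^{2/3})$ are eventually smaller than any positive power of $1/\gamma$.

## APPENDIX I
## PROOF OF THEOREM 1

Put $P=S^{-1}$ and $\Lambda=\prod\lambda(t)^{-1}<\infty$. Let $\pi_t$ and $\bar\pi_t$ be the Gaussian densities with mean $\theta(t)$ and covariances $P$ and $P/\lambda$. Since $\lambda\le1$, we have $\pi_t\le\lambda^{-n/2}\bar\pi_t$.

Let $p_t(\cdot\mid\vartheta)$ be the density of $N(\vartheta^T\varphi,1)$, and let $q_t$ be that of $N(\theta^T\varphi,\,1+\varphi^TP\varphi/\lambda)$. Bayes' formula reads

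$$\bar\pi_t(\vartheta)\,p_t(y'\mid\vartheta)=q_t(y')\,\pi_{t+1}(\vartheta).$$

By induction,

$$\pi_0(\vartheta)\prod_{s<t}p_s(y(s+1)\mid\vartheta)\le\Lambda^{n/2}\,\pi_t(\vartheta)\prod_{s<t}q_s(y(s+1)). \tag{I.1}$$

Let $Q$ be the law of the outputs with conditional densities $q_t$. Under $Q$, $\theta(t)$ is a martingale whose increments have conditional covariance $P/\lambda-P'$. Since $P(t)\le\Lambda P(0)$, the traces of these covariances have sum at most

$$\operatorname{tr}P(0)\Big(1+\Lambda\sum(1/\lambda-1)\Big)<\infty .$$

Hence $\theta(t)$ converges $Q$-almost surely.

Now draw $\theta_0$ from $\pi_0$ and run (1). Integrating (I.1) over $\vartheta$ shows that the law of the outputs is at most $\Lambda^{n/2}Q$. Thus $\theta(t)$ converges w.p.1.

Inequality (I.1) also gives

$$E\,(\theta(t)-\theta_0)^TS(t)(\theta(t)-\theta_0)\le n\Lambda^{n/2}.$$

Since $S(t)\ge\Lambda^{-1}\sum_{s<t}\varphi\varphi^T$, Fatou's lemma proves the summability. Fubini's theorem gives both conclusions for almost every fixed $\theta_0$.

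For (4), with $K$ continuous at $\theta_\infty$, the summands are $y^2(r(\theta_\infty)+o(1))^2$. As $\sum y^2=\infty$ w.p.1, it follows that $r(\theta_\infty)=0$. ∎

## APPENDIX II
## PROOF OF THEOREM 2

### Outline

Let $\mathcal E$ be the event that $\theta(t)\in D$ for all large $t$. We follow the information $J$ on this event. Lemma 2 bounds it away from zero. Lemma 4 rules out the balance $J\sim\gamma^{-1/2}$. Lemma 5 shows that $J$ returns below a fixed level. Finally, each such return is followed by an exit from $D$ with probability bounded away from zero.

### Preliminaries

Put $\rho=\max_D|a_0+b_0K|<1$. Near $D$, $K$ agrees with a function on the plane whose derivatives of orders zero to three are bounded and continuous. We stop when $\theta$ leaves $D$, so we may use this function in all one-step expansions.

Write $\tilde\theta=\theta-\theta_0=(\tilde a,\tilde b)^T$, $P=S^{-1}$ and $\iota=(1,0)^T$. Define

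$$A=S_{11},\quad m=S_{12}/A,\quad J=\det S/A,\quad \nu=(-m,1)^T,\quad k=K-m,\quad M=|k|\sqrt{A/J},$$

$$\xi=\sqrt A\,(\tilde a+m\tilde b),\quad\beta=\sqrt J\,\tilde b,\quad W=\tilde\theta^TS\tilde\theta=\xi^2+\beta^2,$$

$$\delta=y^2/A',\quad d=P'\psi,\quad h=y^2\psi^Td,\quad\zeta=\nabla K^TP\psi,\quad \Delta K=K(\theta')-K(\theta).$$

Note that $S'$, $\delta$, $d$ and $h$ are $\mathcal F_t$-measurable. Let $\varepsilon$ be the prediction error in (2). Direct calculation from (3) and $S'\tilde\theta'=\lambda S\tilde\theta+\varphi e'$ gives

$$P=\frac{\iota\iota^T}A+\frac{\nu\nu^T}J,\qquad\varepsilon=e'-ry,\qquad\sqrt A\,r=\xi\pm M\beta,\qquad\theta'=\theta+y\varepsilon d, \tag{II.1}$$

$$A'=\frac{\lambda A}{1-\delta},\qquad m'=m+\delta k,\qquad J'=\lambda J+(1-\delta)y^2k^2=\lambda J(1+\delta M^2), \tag{II.2}$$

$$1-h=\frac{1-\delta}{1+\delta M^2}=\frac{\lambda^2\det S}{\det S'},\qquad d=\frac{1-h}\lambda P\psi=\frac\iota{A'}+\frac{(1-\delta)k}{J'}\nu', \tag{II.3}$$

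$$k'=(1-\delta)k+\Delta K,\qquad\zeta'=\nabla K(\theta')^Td+\nabla K(\theta')^T\nu'\,\frac{\Delta K}{J'}, \tag{II.4}$$

$$\xi'=\sqrt{\lambda(1-\delta)}\,\xi+\frac{ye'}{\sqrt{A'}},\qquad W'=\lambda W+e'^2-(1-h)\varepsilon^2. \tag{II.5}$$

We also use $\zeta^+=\nabla K^Td=(1-h)\zeta/\lambda$, $H=d^T\nabla^2K\,d$ and $g=\nabla K^T\nu'$. By R.2, $|g|\ge c$ when $\theta\in D$ and $k$ is small.

*The horizon.* Given a starting time $t_0$, put $w(t)=\prod_{t_0\le s<t}\lambda(s)^{-1}$. Let $t_1\le\infty$ be the first $t$ with $\sum_{t_0\le s<t}\mu(s)\ge\log^2t$. We call $[t_0,t_1]$ the horizon.

Since $\gamma=\mu+\gamma(1/\gamma'-1/\gamma)$, we have $\sum_{t_0\le s<t}\gamma(s)\le C\log^2t$ on the horizon. Summing over dyadic intervals and using (6), we get, for each $\kappa>0$,

$$\sum_{t_0\le t<t_1}\gamma(t)^{1+\kappa}\to0\quad\text{as }t_0\to\infty. \tag{II.6}$$

Either $t_1=\infty$ and $w(t)\to\infty$, or $w(t_1)\ge\exp(\log^2t_1)$.

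*Restart principle.* Let $\mathcal E_n$ be the event that a given list of adapted *standing bounds* holds for all $t\ge n$. By Lévy's zero–one law, $\Pr(\mathcal E_n\mid\mathcal F_t)\to1$ on $\mathcal E_n$. Thus $\mathcal E_n$ is null if, on it, there are infinitely many times $t_0$ from which a later violation has conditional probability at least $c$. In estimating that probability, we stop all processes at the first violation.

### Lemma 1

*W.p.1 on $\mathcal E$, for all large $t$,*

$$\theta\in D,\quad|e|+|y|\le(\log t)^{2/3},\quad c\le\gamma A\le C,\quad|m|\le C,\quad\gamma S_{22}\le C. \tag{II.7}$$

*Moreover, the window $I_t=\{s:\ t-1/(4\gamma(t))\le s<t\}$ contains at least $c/\gamma(t)$ times with $1\le|y(s)|\le C$.*

*Proof:* On $I_t$ we have $\gamma(s)\le\frac43\gamma(t)$ by G.4. The product of the $\lambda(s)$ over $I_t$ is therefore at least $2/3$. In particular,

$$J(s)\le2J(t),\qquad s\in I_t. \tag{II.8}$$

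Since eventually $|y'|\le\rho|y|+|e'|$, both $e$ and $y$ are $O(\sqrt{\log t})$.

We always have $\Pr(|y'|\ge1\mid\mathcal F_t)\ge0.3$. By Azuma's inequality and the Borel–Cantelli lemma, $I_t$ eventually contains $c/\gamma$ times with $|y|\ge1$. Hence $A\ge c/\gamma$.

The weights $\omega_s=\lambda(s+1)\cdots\lambda(t-1)$ in $S(t)$ are at most one, and their sum is at most $1/\gamma(t)$. Bernstein's inequality gives $\sum_s\omega_se(s)^2\le2/\gamma(t)$ eventually. Sum the inequality $y'^2\le\rho_1y^2+Ce'^2$, where $\rho_1<1$, with these weights. Since $\lambda\to1$, this yields $A\le C/\gamma$.

The bounds on $m$ and $S_{22}$ follow because $K$ is bounded on $D$. Finally, at most $C/(\gamma L^2)$ times in $I_t$ have $|y|>L$, and we take $L$ large. ∎

### Lemma 2

*There is $j_*\in(0,1]$ such that, w.p.1 on $\mathcal E$, $J(t)\ge j_*$ for all large $t$.*

*Proof:* By (II.8), it suffices to show that the probabilities that (II.7) and $J\le2j_*$ hold throughout $I_t$ are summable in $t$. The constants below do not depend on $j_*$.

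We shall use the following consequence of (II.1), which holds because $\varepsilon$ is conditionally Gaussian with variance one and $D$ is bounded:

$$\theta\in D,\ |yd|\ge\eta\quad\Longrightarrow\quad\Pr(\theta'\notin D\mid\mathcal F_t)\ge c(\eta)>0. \tag{II.9}$$

Fix a small $\eta$. Consider a time with (II.7), $J'\le2j_*$ and $1\le|y|\le3$. If $|d|\ge\eta$, then (II.9) applies.

Suppose $|d|<\eta$. Then $h\le1/2$, and $k$ is small by (II.3). Also $|d|\ge c\gamma$, because $(1,m')d=1/A'$. By R.2, R.3 and compactness, $|\nabla K^Tz|+|z^T\nabla^2K\,z|\ge c$ for all unit vectors $z$. Hence

$$|\zeta^+|+|H|\ge c|d|^2 .$$

The values of $\varepsilon$ that give $y'\in[1,3]$ form an interval of length two in a fixed bounded set. On this interval,

$$\Delta K=\zeta^+y\varepsilon+\tfrac12Hy^2\varepsilon^2+O(|d|^3),\qquad|\nabla K(\theta')^T\nu'|\ge c .$$

On at least half of such an interval, a quadratic polynomial has modulus at least $c$ times the norm of its coefficients. Thus $|\Delta K|\ge c(|\zeta^+|+|d|^2)$ there, if $\eta$ is small. The first term of $\zeta'$ in (II.4) is at most $|\zeta^+|+C|d|^2$ in modulus. For small $j_*$ we conclude that, with conditional probability at least $c$,

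$$1\le y'\le3\qquad\text{and}\qquad|\zeta'|\ge(c/j_*)(|\zeta|+\gamma^2).$$

While $|d|<\eta$, we have $|\zeta|\le C$. So a run of $C+C\log(1/\gamma)/\log(c/j_*)$ such steps must produce $|d|\ge\eta$ or a violation. Choose $j_*$ so small that the probability of such a run is at least $c\gamma^{1/4}$.

From any state satisfying (II.7), $y$ can be brought into $[1,3]$ in $C\log\log t$ steps with probability at least $(\log t)^{-C}$, unless a violation occurs first. Each block of $C\log t$ steps therefore contains a violation with conditional probability at least $\gamma^{1/3}$. The probability of no violation in $I_t$ is at most $\exp(-\gamma^{-1/2})$ for large $t$, which is summable. ∎

### Lemma 3

*W.p.1 on $\mathcal E$, for all large $t$, we have $W\le C\log t$, and $I_t$ contains a time $t_0$ with*

$$M(t_0)\le\log t_0,\qquad|y(t_0)|\le C,\qquad J(t_0)\le2J(t). \tag{II.10}$$

*Proof:* We use [13, Theorem 1]. For $\mathcal F_s$-measurable vectors $z_s$, put $Z=I+\sum_{s<t}z_sz_s^T$ and $G=\sum_{s<t}z_se(s+1)$. Then, with probability at least $1-\alpha$,

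$$G^TZ^{-1}G\le\log\det Z+2\log(1/\alpha).$$

Take $z_s=\omega_s\varphi(s)$ and $\alpha=t^{-2}$. Then $S\tilde\theta=G+O(1)$. Lemmas 1 and 2 give $Z\le I+S\le CS$ and $\det Z\le Ct^2$. Hence $W\le C\log t$ eventually.

By (II.2) and $j_*\le J\le Ct$, the sum of $\log(1+\delta M^2)$ over $I_t$ is at most $C\log t$. At one of the $c/\gamma$ times supplied by Lemma 1, we therefore have $M^2\le C\log t$. The bound on $J(t_0)$ is (II.8). ∎

From now on, the standing bounds include (II.7), $J\ge j_*$ and $W\le C\log t$.

### Lemma 4

*W.p.1 on $\mathcal E$, $J(t)<\gamma(t)^{-1/2}(\log t)^{-10}$ i.o.*

*Proof:* Add the opposite inequality to the standing bounds.

*Step 1—Orders of Magnitude.* We have $|\tilde\theta|^2\le\|P\|W=\tilde O(\gamma^{1/2})$. Thus $\theta\to\theta_0\in D$, and $K-K_0=\tilde O(\gamma^{1/4})$, where $K_0=K(\theta_0)$.

From (3), $\gamma'^{-1/2}-\lambda\gamma^{-1/2}\ge\gamma^{1/2}/3$. Consequently $\sum_s\omega_s\gamma(s)^{1/2}\le C\gamma(t)^{-1/2}$. Evaluating the form $S$ at $(-K_0,1)^T$ gives

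$$A(m-K_0)^2+J=O(1)+\sum_s\omega_sy^2(K-K_0)^2=\tilde O(\gamma^{-1/2}).$$

We may therefore add these bounds and their consequences to the standing bounds:

$$J^{\pm1}=\tilde O(\gamma^{\mp1/2}),\quad k=\tilde O(\gamma^{1/4}),\quad M=\tilde O(1),\quad r=\tilde O(\gamma^{1/2}),\quad h=\tilde O(\gamma),\quad d=\tilde O(\gamma^{3/4}).$$

By R.2, $g$ is bounded away from zero and has a fixed sign $s_0$.

*Step 2—Two Expansions.* Call a time *quiet* if $|k|<\gamma^{1/3}$. At a quiet time, both $M$ and $M'$ are $\tilde O(\gamma^{1/12})$, and we put $V=0$. At other times (II.3) and (II.4) give

$$k'=(1-\delta)k\,[1+Vy\varepsilon+\tilde O(\gamma^{7/6})],\qquad V=\frac{\zeta^+}{(1-\delta)k}=\frac g{J'}+O(\gamma^{2/3}).$$

By (II.2), $M'/M$ equals $\sqrt{1-h}$ times the bracket. Hence, at nonquiet times,

$$\log M'-\log M=-h/2+Vye'-Vry^2-V^2y^2/2+\text{rem}. \tag{II.11}$$

Here "rem" denotes a term $\tilde O(\gamma^{7/6})$ plus the product of $e'^2-1$ and an $\mathcal F_t$-measurable coefficient of size $\tilde O(\gamma)$.

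From (II.5),

$$(W'-W)/2=-\mu W/2+h/2+rye'-r^2y^2/2+\text{rem}.$$

Put $U=\log M+W/2$ and $z=(V+r)y$. The terms in $h$ cancel, and at nonquiet times

$$U'-U\le ze'-z^2/2+\text{rem}. \tag{II.12}$$

Condition on $\mathcal F_{t_0}$, with $t_0$ large. By (II.6) and Kolmogorov's inequality, with probability at least $0.99$ all sums of remainders over subintervals of the horizon have modulus at most one.

*Step 3—The Process $\xi$.* Put

$$\tau=\sum_{t_0\le s<t}\delta,\qquad\varrho=w\sqrt{A/A(t_0)},\qquad\sigma=\sum_{t_0\le s<t}\varrho'^2\delta .$$

Then $\varrho'=\varrho/\sqrt{\lambda(1-\delta)}$. By (II.5), $\varrho\xi$ has centered, conditionally Gaussian increments. On an enlarged probability space,

$$\xi=(\xi(t_0)+B(\sigma))/\varrho,$$

where $B$ is a Brownian motion independent of $\mathcal F_{t_0}$.

Since $\varrho'^2\delta\le\varrho'^2-\varrho^2$, we have $1+\sigma\le\varrho^2$. Also $\varrho=\sqrt{A(t_0)/A}\,\prod(1-\delta)^{-1}$ and $A\asymp1/\gamma$, so $\varrho$ grows by a bounded factor per unit of $\tau$. It follows that $\varrho^2\asymp1+\sigma$, and that the increments of $\log(1+\sigma)$ are comparable to $\delta$. On the horizon, $\tau\le C\log^2t$.

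The law of the iterated logarithm now gives, with probability at least $0.99$,

$$\xi^2\le C(\xi(t_0)^2+\log\log t)\quad\text{on the horizon}. \tag{II.13}$$

The process $B(\exp u)\exp(-u/2)$ is stationary and ergodic. For any level, the integers $j$ such that $s_0$ times this process exceeds that level throughout $[j,j+1]$ have positive density. Thus, for each $L$, with probability at least $0.99$,

$$\sum_{t_0\le s<t}\delta\,1\{s_0\xi\ge L\}\ge c_L\tau-C_L\quad\text{on the horizon}. \tag{II.14}$$

The constants depend only on $L$ and a bound for $|\xi(t_0)|$.

*Step 4—Up to the First Quiet Time.* Call that time $t_2$. The exponential martingale inequality gives $\sum(ze'-z^2/4)\le10$ for all partial sums, with probability at least $0.99$. Up to $t_2$, (II.12) then yields

$$U\le U(t_0)+11-\tfrac14\sum z^2 .$$

In particular, $M|\beta|\le\exp U\le L_0:=\exp(U(t_0)+11)$.

Since $V$ has sign $s_0$, the inequality $s_0\xi\ge L_0+1$ implies $\sqrt A\,|V+r|\ge1$ by (II.1). Then $z^2\ge\delta/2$. By (II.14), $M\le\exp U$ decreases exponentially in $\tau$. Hence the sum of $\delta M^2$ over the horizon before $t_2$ is bounded in terms of upper bounds for $U(t_0)$ and $|\xi(t_0)|$.

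*Step 5—After the First Quiet Time.* We show that $M\le\gamma^{1/24}$ on the rest of the horizon.

The martingale $\sum Vye'$ is a Brownian motion $B_1$ evaluated at $\sum V^2y^2=\tilde O(1)$. With probability at least $0.99$,

$$B_1(u_2)-B_1(u_1)-(u_2-u_1)/4\le C\log(2+u_2)\quad\text{for all }u_1<u_2 .$$

This follows from the exponential martingale inequality and a union bound over the integer part of $u_1$. So the sum of $Vye'-V^2y^2/4$ over any interval ending at $t$ is at most $C\log\log t$.

Suppose that $t_3>t_2$ is the first time in the horizon with $M>\gamma^{1/24}$. On $[t_2,t_3]$, the product $Jw$ is constant up to a factor $1+o(1)$, by (II.2) and (II.6). Therefore $\hat v=\sqrt A/J$ is comparable to a fixed multiple of $\varrho$.

On $[t_2,t_3)$, (II.1) and (II.13) give $\sqrt A\,|r|\le\Gamma:=C(|\xi(t_0)|+\sqrt{\log\log t_3})$. At nonquiet times $|V|\sqrt A\asymp\hat v$. Since $\delta\varrho\le2(\varrho'-\varrho)$,

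$$\sum(|Vr|-V^2/4)_+\,y^2\le C\Gamma\sum\delta\hat v\,1\{\hat v\le C\Gamma\}\le C\Gamma^2 .$$

Let $s$ be the last quiet time before $t_3$, and sum (II.11) from $s+1$ to $t_3-1$. We have $\sum h\ge\sum\delta\ge\log(\gamma(s)/\gamma(t_3))-C$. Therefore

$$\log M(t_3)\le\tfrac1{12}\log\gamma(t_3)+C(\xi(t_0)^2+\log\log t_3).$$

This contradicts the definition of $t_3$ when $t_0$ is large in terms of $|\xi(t_0)|$.

By (II.6), the times after $t_2$ thus add only $o(1)$ to $\sum\delta M^2$. We have shown that, with conditional probability at least $0.95$, either a standing bound fails or

$$J\le C_0J(t_0)/w\quad\text{on the horizon}. \tag{II.15}$$

Here $C_0$ depends only on upper bounds for $U(t_0)$ and $|\xi(t_0)|$.

*Step 6—Choice of $t_0$.* Suppose first that $\sum_{s\le t}\mu<\log^2t$ for all large $t$. Then $t_1=\infty$ for large $t_0$. So (II.15) contradicts the assumed lower bound on $J$, whatever $C_0$ is.

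There are infinitely many $t_0$ with $|\xi(t_0)|\le2$. Indeed, while $|\xi|>2$ the process $\xi^2$ has drift at most $-3\delta$, and $\sum\delta=\infty$. The restart principle applies.

Otherwise $\sum_{s\le t}\mu\ge\log^2t$ along a subsequence. On it, (II.3) gives $\sum h=O(\sum\mu)$, and so $\sum\delta M^2=O(\sum\mu)$. By (II.5),

$$\mu W=W-W'+he'^2+(1-h)(2rye'-r^2y^2).$$

By the martingale strong law, the sums of the last term are bounded above, and $\sum he'^2=O(1+\sum h)$. Thus $\sum\mu W=O(\sum\mu)$.

The same law gives $\sum\mu\min(y^2,1)\ge c\sum\mu$ eventually. Also $\mu\min(y^2,1)\le C\delta$. A weighted average of $M^2+W$, with total weight tending to infinity, is therefore bounded along the subsequence. Hence $\liminf(M^2+W)<\infty$.

Choose $t_0$ where $M^2+W$ is bounded. Then $C_0$ is bounded. If $t_1=\infty$, we conclude as before. If $t_1<\infty$, (II.15) gives $J(t_1)\le CC_0t_0\exp(-\log^2t_1)<j_*$ for large $t_0$. The restart principle applies again. ∎

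### Lemma 5

*There is $J_*\ge1$ such that, w.p.1 on $\mathcal E$, $J(t)<J_*$ i.o.*

*Proof:* Take the standing bounds stated after Lemma 3, and add $J\ge J_*$. By Lemmas 3 and 4, there are infinitely many $t_0$ with

$$M(t_0)\le\log t_0,\qquad|y(t_0)|\le C,\qquad J(t_0)\le C\gamma(t_0)^{-1/2}(\log t_0)^{-10}.$$

Let $T\le\infty$ be the first time at which $M>\log^2t_0$, or $Jw>2J(t_0)$, or the horizon ends, or a standing bound fails. We show that the first two causes have probability $o(1)$. This suffices, because $Jw\le2J(t_0)$ on the whole horizon is incompatible with $J\ge J_*$.

*Step 1—A Multiplicative Recursion.* Put $v=1/J$ and $x=|\zeta|\sqrt{AJ}$. Before $T$,

$$v\ge c\sqrt\gamma\log^{10}t,\qquad|r|\le C\sqrt\gamma\log^{5/2}t,\qquad k=\tilde O(\gamma^{1/4}).$$

For the first bound, use monotonicity of $\gamma$ when $t\le t_0^{4p}$, and use (6) afterwards.

By R.2 and $\zeta=K_a/A+\nabla K^T\nu\,k/J$,

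$$x+\sqrt{\gamma J}\asymp M+\sqrt{\gamma J},\qquad|d|\le C(|\zeta|+\gamma)=v\,\tilde O(\gamma^{1/4}). \tag{II.16}$$

The first relation also holds at $T$ if no standing bound fails there, since $k(T)$ is still small.

Taylor expansion of (II.4) gives

$$\zeta'=\zeta^+(1+gy\varepsilon/J')+Hy\varepsilon+O(v|d|^2y^2\varepsilon^2).$$

If $|\zeta|\ge\gamma$, absorb the last two terms into the bracket. Otherwise keep them as an additive error. Since $|\zeta^+|\sqrt{A'J'}=x\sqrt{1-h}$, in both cases

$$x'\le x|1+z|+C\gamma^{5/4}(1+y^2\varepsilon^2),\qquad z=Vy\varepsilon+\tilde O(\gamma^{1/4})v^2\varepsilon^2. \tag{II.17}$$

Here $V$ is $\mathcal F_t$-measurable and $|V|\asymp v$.

*Step 2—A Supermartingale.* For all real $z$,

$$|1+z|^{0.9}\le1+0.9z-cz^2+Cz^4 .$$

Since $|Vr|y^2=o(v^2)$, there is $c_1>0$ with

$$E(|1+z|^{0.9}\mid\mathcal F_t)\le1-c_1v^2y^2+Cv^4y^4+o(v^2).$$

To handle small and large $y$, define

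$$F=x^{0.9}(1+v^2\chi(y)),\qquad\chi(y)=c_1\exp(-y^2)+c_2\exp|y| .$$

The conditional means of $\exp(-y'^2)$, $\exp|y'|$ and $|z|\chi(y')$ are at most $0.6$, $C\exp(\rho|y|)$ and $Cv\exp|y|$, respectively. Also $v'\le v/\lambda$. By (II.17) and subadditivity of the power $0.9$,

$$\begin{aligned}E(F'\mid\mathcal F_t)-F\le x^{0.9}v^2\big[&-c_1(y^2+\exp(-y^2)-0.6)+c_2(C\exp(\rho|y|)-\exp|y|)\\&+(Cv+o(1))\exp|y|\big]+\gamma^{1.1}.\end{aligned}$$

The first term in the bracket is at most $-0.4c_1$. The second is at most $c_2(C-\frac12\exp|y|)$. Choose $c_2$ small, then $J_*$ large, then $t_0$ large. We obtain

$$E(F'\mid\mathcal F_t)-F\le-cx^{0.9}v^2+\gamma^{1.1}.$$

*Step 3—The Stopping Time.* We have $F(t_0)\le C\log^{0.9}t_0$. By (II.6), (II.16) and the maximal inequality, the probability of stopping with $M>\log^2t_0$ and no violation is $O(\log^{-0.9}t_0)$.

Step 2 also gives $E\sum_{t<T}x^{0.9}v^2\le C\log^{0.9}t_0$. Before $T$,

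$$\delta M^2\le C\gamma y^2(x^2+\gamma J)\le Cx^{0.9}v^2\log^{-15}t_0+C\gamma^{3/2}.$$

Thus $E\sum_{t<T}\delta M^2=o(1)$. By (II.2), stopping with $Jw>2J(t_0)$ also has probability $o(1)$. ∎

### Completion of the Proof

Return to the standing bounds stated after Lemma 3. By Lemmas 3 and 5, there are infinitely many $t_0$ with $J(t_0)\le2J_*$, $M(t_0)\le\log t_0$ and $|y(t_0)|\le C$.

Put $Y=|k|\exp|y|$, so that $Y(t_0)=o(1)$, and fix a small $\eta>0$. Let $T$ be the first time at which $Y\ge\eta$, or $J>3J_*$, or $w\ge4J_*/j_*$, or a standing bound fails. Because $\sum\mu=\infty$, $T$ is a bounded stopping time. It lies in the horizon for large $t_0$. The constants in Steps 1 and 2 do not depend on $\eta$.

*Step 1—Three Inequalities.* Before $T$ we have $|d|\le C(|k|+\gamma)$, $|\zeta^+|\ge c|k|-C\gamma$, and $|r|(1+|y|)\le C\eta+o(1)$.

Insert $\Delta K=\zeta^+y\varepsilon+O(|d|^2y^2\varepsilon^2)$ into (II.4). The conditional mean of $(\Delta K)^2$ is at least $cy^2k^2-C\gamma^2y^2$. That of $k\,\Delta K$ has modulus at most $(C\eta+o(1))y^2(k^2+\gamma^2)$. For small $\eta$, therefore,

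$$E(k'^2\mid\mathcal F_t)-k^2\ge cy^2k^2-\gamma^{3/2}. \tag{II.18}$$

If $|y|\le1$, then with conditional probability at least $c$, $\varepsilon$ is small enough that $|k'|\ge|k|/2-C\gamma$, while $|y'|\ge c$. Consequently, for every $y$,

$$k^2\le y^2k^2+CE(y'^2k'^2\mid\mathcal F_t)+C\gamma^2. \tag{II.19}$$

Finally, $|k'|\le|k|+C(|k|+\gamma)|y\varepsilon|$ and $|y'|\le\rho|y|+|e'|$ give

$$Y'\le C\exp\big(2|e'|-(1-\rho)|y|/2\big)\,(Y+\gamma^{3/4}). \tag{II.20}$$

Treating large and bounded $|y|$ separately, we deduce

$$E(Y'^2\mid\mathcal F_t)\le Y^2/2+Ck^2+C\gamma^{3/2}.$$

*Step 2—Little Information Is Gained Before $Y$ Reaches $\eta$.* Put $\Sigma=E\sum_{t_0\le t<T}Y^2$, which is finite. Sum the last inequality, then (II.19), then (II.18), and use (II.6). This gives

$$\Sigma\le C\,EY(T)^2+o(1).$$

Let $\Omega_L$ be the event that $Y(T)>L\eta$ or $|y(T)|>L$. By (II.20), on this event $|e(T)|+|y(T-1)|$ exceeds a quantity that tends to infinity with $L$. Using (II.20) again and summing over the possible values of $T$,

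$$E[Y(T)^2;\Omega_L]\le\epsilon_L(\Sigma+o(1)),$$

where $\epsilon_L\to0$ as $L\to\infty$.

Take one fixed large $L$ and absorb this term. Then $\Sigma\le C\eta^2+o(1)$.

Since $y^2k^2\le Y^2$, we can now fix $\eta$ so small that $\sum_{t<T}y^2k^2<j_*/3$ with probability at least $0.8$. We can then fix $L$ so large that $\{Y(T)\ge\eta\}\cap\Omega_L$ has probability at most $0.2$.

*Step 3—Exit from $D$.* If $\sum_{t<T}y^2k^2<j_*/3$, then (II.2) gives

$$J(T)\le2J_*/w(T)+j_*/3 .$$

This excludes $J(T)>3J_*$. It also shows that $w(T)\ge4J_*/j_*$ would violate $J\ge j_*$. Thus, with probability at least $0.6$, either a standing bound fails or

$$J(T)\le3J_*,\qquad|y(T)|\le L,\qquad|k(T)|\ge\eta\exp(-L).$$

In the latter case $|d(T)|\ge c$, by (II.2) and (II.3). Fix a small $c_0>0$. If $|y(T)|\ge c_0$, apply (II.9). If $|y(T)|<c_0$, then with probability at least $c$ the next state has $1\le|y|\le2$, $|k|\ge|k(T)|/2$ and bounded $J$. Then (II.9) applies one step later.

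A standing bound is therefore violated with conditional probability bounded away from zero, uniformly in large $t_0$. The restart principle gives $\Pr(\mathcal E)=0$. ∎
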